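# Deciding if Observed Independencies Have a Causal Explanation from the Separating Sets Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Verma and Pearl gave a three-phase algorithm for deciding whether a list M of conditional independence statements is exactly the list of d-separations of a directed acyclic graph (dag). The first two phases build a dag from one separating set per missing link, as the PC algorithm does. The third phase verifies the dag by reading all of M. We ask how much of this reading is necessary when M is generated by a causal system that may involve hidden variables, selection and feedback. Without feedback, none of it is. If the separating sets recorded by PC are d-separations in the dag it returns, then that dag represents M exactly, including every statement that was never tested. Otherwise no dag does. With feedback this criterion fails, and we repair it: for a dag with n nodes and degree d, a further $n\,2^{O(d)}$ queries suffice, and $n\,2^{\Omega(d)}$ can be necessary.

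## 1 Introduction

A dag explains a list of independencies when its d-separations are precisely the statements on the list. The algorithm of [Verma and Pearl, 1992] decides whether such a dag exists by constructing a candidate and comparing it with the whole list. In practice the list is exponentially long and each entry costs a statistical test. The PC algorithm [Spirtes and Glymour, 1991] therefore conditions only on neighbors, and replaces the final comparison by the assumption that an explanation exists.

Hidden variables, selection and feedback can each defeat this assumption. PC may then misdirect links. It may also keep links that should be absent, because a separating set may need a node adjacent to neither end. The usual remedy is to run more tests and learn a richer kind of graph. This is done for hidden variables and selection in [Spirtes et al., 1995] and [Claassen et al., 2013], for feedback in [Richardson, 1996], and for feedback with hidden variables, using a satisfiability solver, in [Hyttinen et al., 2013].

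Other work looks for signs that the assumption has failed. [Ramsey et al., 2006] and [Faller and Janzing, 2026] use additional tests. [Sadeghi, 2017] characterizes explainable lists by axioms that range over the whole list. Closest to our question, [Faltenbacher et al., 2026] compare the output of PC with the tests it has already performed. They show that this finds every error that those tests can reveal.

This paper concerns the tests that were not performed. We show that, when the only complications are hidden variables and selection, these tests have nothing more to reveal. When feedback is also allowed, we identify what can escape notice and give a short list of tests that finds it.

### 1.1 Problem

A list $M$ over a set $U$ of $n$ variables is generated by an unknown causal system, and is available through queries of the form "is $I(a,b|S)$ in $M$?". We wish to decide whether some dag on $U$ is consistent with $M$, using as few queries as possible beyond those made by PC.

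### 1.2 Definitions

A *system* is a finite directed graph without self-loops, whose nodes are divided into *observed* nodes $U$, *hidden* nodes and *selection* nodes. Directed cycles, including those of length two, are allowed.

A *walk* may repeat nodes and may traverse arcs in either direction. For $K\subseteq U$, a walk is *$K$-active* if every head-to-head occurrence of an inner node is in $K$ or is a selection node, and no other inner occurrence is. The *model* of the system consists of the statements $I(A,B|K)$, with $A,B,K$ disjoint subsets of $U$, such that no $K$-active walk joins $A$ to $B$. This is d-separation given $K$ and the selection nodes. A model is determined by its statements $I(a,b|K)$ about single nodes $a,b$.

A list is *graphical* if it is the model of a system, and *acyclic* if the system can be chosen without directed cycles. We write $M(D)$ for the model of a dag $D$ all of whose nodes are observed. $D$ is *consistent* with $M$ if $M(D)=M$, and $M$ is *dag-isomorphic* if such a $D$ exists. A set $K$ with $I(a,b|K)\in M$ is a *separator* of $a,b$, and a pair that has one is *separable*.

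In a dag $D$, $pa(b)$ is the set of parents of $b$, $C(a,b)$ is the set of common children of $a$ and $b$, and $D_X$ is the subgraph induced by $X$. A set is *ancestral* if it contains the parents of its members. A *vee structure* is a configuration $a\to c\leftarrow b$ with $a,b$ nonadjacent. An *extension* of a partially directed graph directs the remaining links without creating a directed cycle or a new vee structure. Juxtaposition denotes union.

### 1.3 Overview

Section 2 gives the algorithm. Phases 1 and 2 are the known construction of a candidate dag $D$. Phase 3 verifies $D$ in two steps.

- Step 1 checks that each recorded separator is a d-separator in $D$. It makes no query, and it settles the problem for every acyclic $M$.
- Step 2 queries $M$ about nonadjacent pairs that have at least two common children. It settles the problem for every graphical $M$.

Section 3 establishes these guarantees. Section 4 counts the queries and gives a lower bound. Section 5 treats parts of the domain and lists specified by a basis. The lemmas are proved in the Appendix.

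## 2 The Algorithm

### Phase 1

Construct a partially directed graph and a table of separators.

1. Begin with the complete undirected graph $F$ on $U$. For $\ell=0,1,\dots,n-2$, and for each ordered pair $(a,b)$ that is still adjacent, query $I(a,b|S)$ for the sets $S$ of $\ell$ current neighbors of $b$ other than $a$. At the first positive answer, delete the link and record $S(a,b)=S(b,a)=S$.

2. Whenever $a,b$ are nonadjacent and have a common neighbor $c\notin S(a,b)$, direct $a\to c\leftarrow b$. FAIL if a link receives both directions or a directed cycle appears.

### Phase 2

Find an extension $D$ of this graph, and FAIL if there is none. This takes polynomial time [Dor and Tarsi, 1992].

### Phase 3

Call $Z\subseteq U$ *closed* if $S(x,y)\subseteq Z$ for all nonadjacent $x,y\in Z$. Let $cl(P)$ be the least closed set containing $P$. Fix an ordering of $U$ in which parents precede their children in $D$.

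1. For each nonadjacent pair $a,b$, check that $S(a,b)$ d-separates $a$ from $b$ in $D$. FAIL if it does not.

2. *(Needed only if feedback is possible.)* For each nonadjacent pair $a,b$ and each $T\subseteq C(a,b)$ with $|T|\ge2$, let $c$ be the first node of $T$. For each $P$ with $\{a,b\}\subseteq P\subseteq pa(c)$, query
$$I\big(a,b\,\big|\,(T\cup cl(P))\setminus ab\big).$$
FAIL if any answer is positive.

3. SUCCEED, and return $D$.

## 3 Correctness

**Theorem 3.1**

1. *If $M$ is acyclic, the algorithm without Step 2 of Phase 3 succeeds iff $M$ is dag-isomorphic.*
2. *If $M$ is graphical, the full algorithm succeeds iff $M$ is dag-isomorphic.*

*In both cases the dag returned is consistent with $M$.*

### Phases 1 and 2

We use three properties of the search.

- **(T1)** If $a,b$ are nonadjacent in $F$, then $S(a,b)$ separates them.
- **(T2)** If $a,b$ are adjacent in $F$, no set of neighbors of $b$ separates them.
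- **(T3)** No proper subset of $S(a,b)$ separates $a,b$.

The last two hold because neighborhoods only shrink, so each set in question was tried in the round corresponding to its size.

Suppose $M=M(D^*)$ for a dag $D^*$. By (T1), $F$ contains every link of $D^*$. Two nodes that are nonadjacent in $D^*$ are separated by the parents of one of them, so by (T2) $F$ has no other links. Lemmas 3.1 and 3.3 of [Verma and Pearl, 1992] show that Phase 1 then directs exactly the vee structures of $D^*$, and that every extension is consistent with $M$. Thus Phase 2 succeeds and $M(D)=M$.

Step 1 of Phase 3 then passes. So does Step 2, since each of its conditioning sets contains a common child of $a$ and $b$. Hence the algorithm never rejects a dag-isomorphic list. It remains to show that success implies $M(D)=M$.

### Phase 3, Step 1

The first lemma passes from the table to all the independencies of $D$.

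**Lemma 3.2** *Let $N$ be an acyclic model and $M$ a graphical model over the same variables. If each pair that is separable in $N$ has a set which separates it in both models, then $N\subseteq M$.*

Conclusions of this kind are known for specially chosen separators, for Gaussian distributions [Pearl and Meshkat, 1999] and for compositional graphoids [Sadeghi and Lauritzen, 2014]. Here we must accept whichever separators the search happened to find.

The second lemma shows that, once the independencies of $D$ are true, a superfluous link cannot escape the local search.

**Lemma 3.3** *Let $M$ be graphical, let $M(D)\subseteq M$, and let $a\to b$ be an arc of $D$. If $a,b$ are separable in $M$, they are separated by a subset of $(pa(b)\setminus a)\cup C(a,b)$.*

Suppose $M$ is graphical and $D$ passes Step 1. Lemma 3.2 with $N=M(D)$ gives $M(D)\subseteq M$. The set in Lemma 3.3 consists of neighbors of $b$, so by (T2) no adjacent pair is separable. Together with (T1), this gives

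$$M(D)\subseteq M,\quad\text{and two nodes are adjacent in $D$ iff they are inseparable in $M$.}\tag{$*$}$$

In particular, every pair that is separable in $M$ has a separator common to $M$ and $M(D)$. If $M$ is acyclic, Lemma 3.2 applies again with the two models exchanged, and gives $M\subseteq M(D)$. This proves part 1 of Theorem 3.1. The argument does not use (T3).

The next two examples show that Step 1 cannot be omitted, and that the common children in Lemma 3.3 are needed.

**Example 3.4** Take the system $a\to c\to d$, with one hidden common parent of $b,c$ and another of $b,d$. Phase 1 records $S(a,b)=\emptyset$ and $S(a,d)=\{c\}$, and directs $a\to c\leftarrow b$. Phase 2 adds $c\to d$ and $b\to d$ without conflict. In the resulting dag, $a\to c\leftarrow b\to d$ is active given $\{c\}$. Step 1 therefore rejects.

**Example 3.5** Give each of the pairs $ac,cb,bd,da$ a selection node as a common child. The only independencies are $I(a,b|cd)$ and $I(c,d|ab)$. The dag with arcs $c\to a$, $c\to b$, $a\to b$, $a\to d$, $b\to d$ asserts only the second. Its superfluous arc $a\to b$ is exposed only by conditioning on the parent $c$ together with the common child $d$.

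### Phase 3, Step 2

With feedback, $(*)$ still holds but no longer implies consistency.

**Example 3.6** The system $a\to x\rightleftarrows y\leftarrow b$, familiar from [Spirtes, 1995] and [Richardson, 1996], has just the independencies $I(a,b|\emptyset)$ and $I(a,b|xy)$. Phase 1 finds the first and never asks about $a,b$ again. In the resulting dag, $x$ and $y$ are adjacent common children of $a$ and $b$. This dag passes Step 1 but misses $I(a,b|xy)$.

Call a vee structure $a\to c\leftarrow b$ of $D$ *broken* if some separator of $a,b$ in $M$ contains $c$. The following lemmas show that every undetected error involves the situation of Example 3.6. In all three, $M$ is graphical and $D$ has passed Step 1.

**Lemma 3.7** *If no vee structure of $D$ is broken, then $M(D)=M$.*

**Lemma 3.8** *If $a\to c\leftarrow b$ is broken, then $a,b$ have a second common child in $D$ which lies in the same strongly connected component of the system as $c$.*

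**Lemma 3.9** *If some vee structure is broken, then some query of Step 2 has a positive answer.*

If $D$ passes both steps, it has no broken vee structure by Lemma 3.9, and so it is consistent with $M$ by Lemma 3.7. This proves part 2 of Theorem 3.1.

In particular, if no two nonadjacent nodes of $D$ have two common children, then Step 2 is empty. The table alone then certifies $D$, even when hidden variables, selection and feedback are all present.

## 4 Complexity Analysis

Let $D$ have $e$ arcs and maximum degree at most $d$. Step 1 of Phase 3 makes no queries. It takes $O(n^2(n+e))$ time using the d-separation test of [Geiger et al., 1990].

At most $n\binom d2$ pairs have a common child. Each has at most $2^d$ choices of $T$, and each $T$ has at most $2^{d-2}$ choices of $P$. Step 2 therefore makes at most $nd^24^d/8$ queries, each computed in polynomial time.

It follows that, for fixed $d$, one can decide with $O(n^{d+2})$ queries whether a graphical model is consistent with a dag of degree at most $d$. Stop the search after round $\ell=d$. If such a dag exists, $F$ is by then its skeleton, so reject if $F$ has a node of larger degree. Otherwise the search is complete and Theorem 3.1 applies. For comparison, [Claassen et al., 2013] learn the whole equivalence class of an ancestral graph of degree $d$ with $O(n^{2(d+2)})$ queries, and require $M$ to be acyclic.

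The cost of Step 2 is unavoidable in the following sense.

**Proposition 4.1** *For all $k\ge2$ and $m\ge1$ there is a dag $D$ with $m(k+2)$ nodes and degree $k+1$ with the following property. Any deterministic algorithm that decides dag-isomorphism of graphical models must make, on input $M(D)$, at least $m(2^k-k-1)$ queries that Phase 1 does not make. Step 2 makes exactly this many distinct queries.*

**Proof:** Let $D$ consist of $m$ disjoint blocks. A block has nodes $a,b,c_1,\dots,c_k$, arcs from $a$ and $b$ to every $c_i$, and arcs $c_i\to c_j$ for $i<j$. Its only independence is $I(a,b|\emptyset)$.

Choose a block, a set $T$ of at least two of its $c_i$, and distinct $x,y\in T$. Replace the arcs of the block by the following:

- the arcs $a\to x$ and $b\to y$;
- arcs in both directions between any two nodes of $T$;
- arcs into each $c_j\notin T$ from $a$, from $b$, from all of $T$, and from each $c_i\notin T$ with $i<j$.

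Every pair in the new block other than $a,b$ is inseparable, because it is joined by an arc or has a common child that is an ancestor of one of its members. Within the block, the separators of $a,b$ are exactly $\emptyset$ and $T$. Indeed, a set containing some $c_j\notin T$ activates $a\to c_j\leftarrow b$. For a nonempty subset of $T$, the moral graph in Lemma A.1 is the complete graph on $abT$ without the link $ab$. Since $x$ is inseparable from both $a$ and $b$, and lies in only one of the two separators, the new model is not dag-isomorphic.

The algorithm must therefore distinguish $M(D)$ from each of these $m(2^k-k-1)$ models. A query does so only if it concerns the pair $a,b$ of the altered block and its conditioning set meets that block in $T$. Hence no query serves for two of the models. Phase 1 asks about such a pair only with $S=\emptyset$. Finally, the queries of Step 2 are exactly the statements $I(a,b|K)$ with $K\subseteq C(a,b)$ and $|K|\ge2$. □

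## 5 Extensions and Improvements

**Parts of the domain.** If the algorithm fails, parts of the table may still be certified. Let $Z$ be closed. The restriction of $M$ to $Z$ is the model of the same system with $U\setminus Z$ hidden, and the restricted table satisfies (T1)–(T3) for it. Thus Theorem 3.1 decides whether this restriction has a causal explanation, with no new search. When $M$ is acyclic, no new query is needed at all.

**Nonlinear feedback.** In cyclic systems d-separation is appropriate for linear equations [Spirtes, 1995], while nonlinear systems are usually read by σ-separation. The σ-separation model of a cyclic graph is the d-separation model of an acyclic graph with hidden common causes (see [Mooij and Claassen, 2020]). Such lists fall under part 1 of Theorem 3.1.

**Bases.** Verma and Pearl also consider lists given as the closure of a basis $L$ under some semantics. Let $CL^*(L)$ be the intersection of all graphical models containing $L$. Whether $CL^*(L)$ is dag-isomorphic can be decided in polynomial time, as follows. For each $I(A,B|K)\in L$, delete the links between $A$ and $B$ and record $K$ as their separator. Direct and extend the graph as before, and check that $L\subseteq M(D)$.

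If this succeeds, then $CL^*(L)\subseteq M(D)$ by definition, and Lemma 3.2 gives the reverse inclusion. Conversely, suppose $CL^*(L)=M(D^*)$. If the link $ab$ was not deleted, the dag whose only arc is $a\to b$ satisfies $L$, so $a,b$ are adjacent in $D^*$. The skeleton is therefore that of $D^*$, the recorded sets are separators in $D^*$, and the procedure succeeds.

**Limits.** Success does not show that hidden variables are absent. It shows that no conditional independence test on $U$ can distinguish the system from $D$. We have also assumed correct answers to the queries, and that $M$ is graphical. The latter assumption cannot be dropped: two independent fair bits and their parity pass every step with the empty dag, which is not consistent with their independencies.

## Appendix: Proof of Lemmas

Every node counts as its own ancestor. The *moral graph* of a directed graph joins two nodes if they are joined by an arc or have a common child. The following criterion is due to [Lauritzen et al., 1990]; see [Spirtes, 1995] for cyclic graphs. We recall the proof in terms of walks.

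**Lemma A.1** *Let $Z$ consist of $K$ and the selection nodes. A $K$-active walk joins $a$ to $b$ iff they are joined by a path avoiding $Z$ in the moral graph of the subgraph induced by the ancestors of $abZ$.*

**Proof:** Every node of an active walk is an ancestor of $abZ$. Deleting its head-to-head occurrences leaves a walk in the moral graph that avoids $Z$.

Conversely, expand each moral link of the path that is not an arc into two arcs through a common child. On the resulting walk, only head-to-head occurrences can lie in $Z$. If a head-to-head occurrence $v$ is outside $Z$, take a shortest directed path from $v$ to $abZ$. If it ends in $Z$, insert an excursion along it and back. If it ends at $a$ (or $b$), substitute it for the part of the walk before (or after) $v$. Each operation reduces the number of head-to-head occurrences outside $Z$, so we reach an active walk. □

**Definition A.2** *Fix a system with model $M$. For $W\subseteq U$, let $An(W)$ be the set of ancestors, in the system, of $W$ and of the selection nodes. Let $O(W)=An(W)\cap U$. The undirected graph $H(W)$ has node set $O(W)$. It joins two nodes if the moral graph of the subgraph induced by $An(W)$ has a path between them whose inner nodes are all hidden.*

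We use four facts. The first restates Lemma A.1, the second is immediate, and the others follow from these two.

- **(H1)** $I(a,b|K)\in M$ iff $K$ meets every path from $a$ to $b$ in $H(abK)$.
- **(H2)** If $W\subseteq O(W')$, then $H(W)$ is a subgraph of $H(W')$.
- **(H3)** Some separator of $a,b$ contains a given set $K$ iff $a,b$ are nonadjacent in $H(abK)$. In that case $O(abK)\setminus ab$ is such a separator.
- **(H4)** If $K$ separates $a,b$, so does $K\cap O(ab)$ (compare [Tian et al., 1998]).

By (H4) and (T3), $S(a,b)\subseteq O(ab)$. Hence every set $O(W)$ is closed.

**Lemma 3.2** *If $N$ is acyclic, $M$ is graphical, and each pair separable in $N$ has a separator common to both, then $N\subseteq M$.*

**Proof:** There are three parts. The first two concern only $N$ and an acyclic system generating it.

**Part 1:** *Any separator of $a,b$ in $N$ can be turned into any other by adding or removing one node at a time, passing only through separators.*

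It suffices to reach $O(ab)\setminus ab$ from any separator $K$. If $K\not\subseteq O(ab)$, let $c$ be the last node of $K\setminus O(ab)$ in a topological ordering of the system. Then $c$ is not a node of $H(abK\setminus c)$, which is a subgraph of $H(abK)$. So $K\setminus c$ is a separator. Once $K\subseteq O(ab)$, the remaining nodes of $O(ab)\setminus ab$ can be added one at a time, since the graph $H(abK)=H(ab)$ no longer changes.

**Part 2:** *If $I(a,b|K)$ and $I(a,b|Kc)$ are in $N$, then so is $I(a,c|K)$ or $I(b,c|K)$.*

This is weak transitivity [Pearl, 1988]. If it failed, we could take $K$-active walks from $a$ to $c$ and from $b$ to $c$, cut each at its first visit to $c$, and join them. The result is $Kc$-active if $c$ is head-to-head on it, and $K$-active otherwise.

**Part 3:** *$N\subseteq M$.*

Suppose not. For a statement $I(a,b|K)\notin M$, define its *length* to be the length of a shortest $K$-active walk from $a$ to $b$ in the system of $M$. Let $\lambda$ be the least length of a statement in $N\setminus M$.

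Suppose $I(a,b|K)$ and $I(a,b|Kc)$ are both in $N$, and one of them has length $\lambda$, witnessed by a walk $\omega$. If $c$ occurred on $\omega$, the part of $\omega$ up to its first occurrence and the part after its last would both be $K$-active and shorter than $\lambda$. By the choice of $\lambda$, neither $I(a,c|K)$ nor $I(b,c|K)$ would be in $N$, contrary to Part 2. Hence $\omega$ avoids $c$. It is therefore active for both $K$ and $Kc$, and both statements have length $\lambda$.

Now take $I(a,b|K)\in N$ of length $\lambda$. By Part 1 and the preceding paragraph, no separator of $a,b$ in $N$ is a separator in $M$. This contradicts the hypothesis. □

The next lemma compares paths in the system with arcs in a dag whose independencies are true.

**Lemma A.3** *Let $E$ be a dag on $X\subseteq U$ with $M(E)\subseteq M$, and let $W$ be ancestral in $E$. Let $\pi$ be a path in $H(W)$ with distinct ends $x,y\in W$ and all inner nodes in $X\setminus W$. Then:*

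1. *$x$ and $y$ are adjacent in the moral graph of $E_W$.*
2. *If $\pi$ has inner nodes, one of them is a common child of $x$ and $y$ in $E$.*

**Proof:** By (H1), $I(x,y|W\setminus xy)$ is not in $M$, so it is not in $M(E)$. As $W$ is ancestral, Lemma A.1 applied to $E$ gives the first claim.

For the second, let $v$ be the inner node that comes first in a topological ordering of $E$. Let $W'$ consist of $W$ and the ancestors of $v$ in $E$. This set is ancestral, and it contains no child of $v$ and no other inner node of $\pi$. By (H2), the part of $\pi$ from $x$ to $v$ lies in $H(W')$. The first claim shows that $x,v$ are adjacent in the moral graph of $E_{W'}$. Since $v$ has no child there, $x\to v$. In the same way $y\to v$. □

**Lemma 3.3** *If $M(D)\subseteq M$, $a\to b$ in $D$, and $a,b$ are separable in $M$, then a subset of $(pa(b)\setminus a)\cup C(a,b)$ separates them.*

**Proof:** We show that
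$$S=O(ab)\cap\big((pa(b)\setminus a)\cup C(a,b)\big)$$
is a separator. Since $H(abS)=H(ab)$, the alternative is a path $\pi$ from $b$ to $a$ in $H(ab)$ that avoids $S$. By (H3), $\pi$ has an inner node.

Let $W$ be the set of ancestors of $b$ in $D$. It contains $a$, so $\pi$ lies in $H(W)$. Let $y$ be the first node of $\pi$ after $b$ that belongs to $W$. Since $b$ has no child in $W$, Lemma A.3(1) gives $y\in pa(b)$. But $y\in O(ab)$ and $y\notin S$, so $y=a$.

Thus all inner nodes of $\pi$ lie outside $W$. By Lemma A.3(2), one of them is in $C(a,b)$. It is also in $O(ab)$, and hence in $S$, a contradiction. □

From here on $D$ has passed Step 1 of Phase 3, so $(*)$ holds. By (H3), $a\to c\leftarrow b$ is broken iff $a,b$ are nonadjacent in $H(abc)$.

**Lemma A.4** *If $Z$ is closed, then $M(D_Z)\subseteq M(D)$.*

**Proof:** Apply Lemma 3.2, over the variables $Z$, to $M(D_Z)$ and the model of $D$ with $U\setminus Z$ hidden. For nonadjacent $x,y\in Z$, the set $S(x,y)$ lies in $Z$. It d-separates $x,y$ in $D$, and hence also in the subgraph $D_Z$. □

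**Lemma 3.7** *If no vee structure is broken, then $M(D)=M$.*

**Proof:** Let $I(a,b|K)\in M$ and put $X=O(abK)$, so that $K$ separates $a$ from $b$ in $H(X)$. If $x,y\in X$ are adjacent in $D$, they are adjacent in $H(xy)$, by $(*)$ and (H3). If $x\to c\leftarrow y$ is a vee structure within $X$, then $x,y$ are adjacent in $H(xyc)$, since it is not broken.

By (H2), the moral graph of $D_X$ is therefore a subgraph of $H(X)$. So $K$ separates $a$ from $b$ in it, and $I(a,b|K)\in M(D_X)$. As $X$ is closed, Lemma A.4 gives $I(a,b|K)\in M(D)$. The reverse inclusion is part of $(*)$. □

**Lemma A.5** *If $u\to q\leftarrow v$ is a vee structure of $D$, then $q\notin An(uv)$.*

**Proof:** By Step 1, $q\notin S(u,v)$. If $q\in An(uv)$, then $u-q-v$ is a path in $H(uv)$, by $(*)$, (H3) and (H2). So $S(u,v)$ does not separate $u,v$ in $M$, contrary to (T1). □

**Lemma 3.8** *If $a\to c\leftarrow b$ is broken, then $C(a,b)$ contains another node of the strongly connected component of $c$.*

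**Proof:** Let $Q$ be that component of the system, with $c$ removed. By Lemma A.5, $c\notin An(ab)$, and so $Q$ is disjoint from $An(ab)$. In particular $Q$ contains no selection node, no node of $S(a,b)$, and neither $a$ nor $b$. Also, $An(q)=An(c)$ for every observed $q\in Q$.

**Part 1:** *The skeleton of $D$ has a walk from $a$ to $b$ with all inner nodes in $Q$.*

Since $a,c$ are inseparable, the moral graph on $An(ac)$ has a path $a,\dots,p,c$ whose inner nodes are hidden; possibly $p=a$. If $p$ is a parent of $c$ in the system, let $\omega_a$ be the path $a,\dots,p$.

Otherwise $c$ has a child $w\in An(ac)$ which is either $p$ or a child of $p$. Since $c\notin An(a)$, we have $w\notin An(a)$. So $w$ is an ancestor of $c$, and $w\in Q$. In this case form $\omega_a$ by continuing $a,\dots,p$ to $w$ and then along a shortest directed path from $w$ to $c$, stopping just before $c$.

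In either case $\omega_a$ consists of $a$, then hidden nodes, then nodes of $Q$, where either stretch may be empty. It ends at a parent of $c$. Construct $\omega_b$ in the same way. The final nodes of the two walks are equal or have the common child $c$, so the walks join into one walk from $a$ to $b$ in the moral graph on $An(abc)$.

List its observed nodes in order as $a,q_1,\dots,q_r,b$. Each $q_i$ is in $Q$, and $r\ge1$ because $a,b$ are nonadjacent in $H(abc)$. The pieces between consecutive nodes of this list have only hidden inner nodes, and they lie in the following moral graphs:

- the piece from $a$ to $q_1$, in that on $An(ac)=An(aq_1)$;
- the piece from $q_i$ to $q_{i+1}$, in that on $An(c)=An(q_iq_{i+1})$;
- the piece from $q_r$ to $b$, in that on $An(bc)=An(bq_r)$.

By (H3), consecutive nodes of the list are equal or inseparable. By $(*)$, they are equal or adjacent in $D$.

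**Part 2:** *Some node of $Q$ is a common child of $a$ and $b$.*

A shortest walk as in Part 1 is a path without chords. It avoids $S(a,b)$, yet by Step 1 it is blocked by $S(a,b)$ in $D$. So it has a head-to-head node $u\to q\leftarrow v$, with $q\in Q$. As there are no chords, this is a vee structure. Lemma A.5 gives $q\notin An(uv)$, so neither $u$ nor $v$ is in $Q$. Hence $\{u,v\}=\{a,b\}$. □

**Lemma 3.9** *If some vee structure is broken, then some query of Step 2 has a positive answer.*

**Proof:** Choose a broken vee structure $a\to c_0\leftarrow b$ for which $X=O(abc_0)$ is minimal under inclusion. Then $a,b$ are nonadjacent in $H(X)$. Put $T=C(a,b)\cap X$. By Lemma 3.8, $|T|\ge2$.

Let $c$ be the first node of $T$. By (H2), $a\to c\leftarrow b$ is also broken, so minimality gives $O(abc)=X$. Put
$$P=pa(c)\cap X,\qquad Z=cl(P),\qquad K=(T\cup Z)\setminus ab .$$
Then $I(a,b|K)$ is one of the queries of Step 2. Since $X$ is closed, $Z\subseteq X$, and hence $H(abK)=H(X)$.

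Suppose the answer is negative, so that $H(X)$ has a path $\pi$ from $a$ to $b$ avoiding $K$. We will find a statement that is both outside and inside $M(D)$.

Let $W$ be the set of ancestors of $c$ in $D_X$, and let $W^-=W\setminus c$. Then $W^-$ is the set of ancestors of $P$ in $D_X$. Since $\{a,b,c\}\subseteq W\subseteq X$, we have $H(W)=H(X)$. By Lemma A.4 and $(*)$, $M(D_X)\subseteq M$, so Lemma A.3 applies with $E=D_X$.

Let $a=x_0,x_1,\dots,x_s=b$ be the nodes of $\pi$ that lie in $W$. We have $s\ge2$. For if $s=1$, then either $a,b$ are adjacent in $H(X)$, or by Lemma A.3(2) the path passes through $T$, and both are excluded.

By Lemma A.3(1), consecutive $x_i$ are adjacent in the moral graph of $D_W$. None of them is $c$. Moreover $x_1,\dots,x_{s-1}$ lie in $X\setminus Z$, so they are not parents of $c$. Thus no consecutive pair has $c$ as a common child, and $x_0,\dots,x_s$ is a path in the moral graph of $D_{W^-}$.

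Put $Y=Z\cap W^-$. Since $P\subseteq Y$, every node of $W^-$ is an ancestor of $Y$ in $D$. The inner nodes of the path $x_0,\dots,x_s$ avoid $Y$. By Lemma A.1,
$$I(a,b|Y\setminus ab)\notin M(D).$$

On the other hand, $Y$ is ancestral in $D_Z$, because $W^-$ is ancestral in $D_X$ and $Z\subseteq X$. It contains $a$ and $b$. It contains no common child of theirs, since such a node would belong to $T$ and precede $c$. So $a,b$ are nonadjacent in the moral graph of $D_Y$, and $I(a,b|Y\setminus ab)\in M(D_Z)$. As $Z$ is closed, Lemma A.4 places this statement in $M(D)$, a contradiction. □
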